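# Weaker Conditions for Central Limit Theorems and Confidence Intervals for Randomized Lattice Rules and Digital Nets

Claude

*Autonomous unpublished manuscript*

The error of randomized quasi-Monte Carlo is usually assessed by averaging $r$ independent randomizations of an $m$-point rule and treating the average as normal. Nakayama and Tuffin gave growth conditions on $r$ that justify this. We weaken those conditions for lattice rules and prime-base digital nets in fixed dimension. Let $\sigma^2$ be the variance from one randomization and $\rho$ the figure of merit of the rule, which has order $m$ for Sobol' points. For randomly shifted lattice rules and digitally shifted nets, we prove that the kurtosis is $O(1+(\rho\sigma)^{-2})$ for every integrand of bounded Hardy-Krause variation. A central limit theorem and an asymptotically valid confidence interval follow when $r\to\infty$ and $r\rho^2\sigma^2\to\infty$. For smooth integrands satisfying an explicit, generic nondegeneracy condition, $r$ may grow arbitrarily slowly, both for digitally shifted Sobol' points and for all randomly shifted lattice rules. For lattice rules, this extends to a class of singular product integrands. For linear matrix scrambling of nets with bounded quality parameter, we show that $rm^2\sigma^2\to\infty$ is necessary and sufficient for a central limit theorem as $m,r\to\infty$, for every nonconstant smooth integrand.

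CCS Concepts: • **Mathematics of computing → Numerical analysis**; **Probabilistic algorithms**.

Additional Key Words and Phrases: randomized quasi-Monte Carlo, central limit theorems, confidence intervals, kurtosis

## 1 INTRODUCTION

Many performance measures in simulation are integrals over a unit cube of some dimension $s$. Monte Carlo estimates such an integral by independent sampling, and a central limit theorem (CLT) supplies a confidence interval. Quasi-Monte Carlo uses evenly spread points instead. It is often more accurate, but its error bounds are rarely computable.

Randomized quasi-Monte Carlo (RQMC) recovers an error estimate by averaging $r$ independent randomizations of an $m$-point rule. Accuracy favors large $m$, while the normal approximation favors large $r$. Nested uniform scrambling can give a normal limit with $r$ fixed [11]. The cheaper randomizations need not: see [8] for shifted lattice rules and [20] for linear matrix scrambling.

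Nakayama and Tuffin [13] study how fast $r$ should grow. Write $\sigma^2$ for the variance from one randomization. For low-discrepancy points and an integrand of bounded variation in the sense of Hardy and Krause (BVHK), their Corollary 2 gives a CLT if $r\to\infty$ and
$$r^{1-\lambda}\left(\frac{m\sigma}{(\ln m)^s}\right)^2\to\infty\quad\text{for some }\lambda\in(0,1).\tag{1}$$
Their Corollary 7 gives an *asymptotically valid confidence interval* (AVCI) if $r\to\infty$ and
$$r\left(\frac{m\sigma}{(\ln m)^s}\right)^4\to\infty.\tag{2}$$
They also observe that any growth of $r$ is enough when a standardized higher moment stays bounded, but they examine this hypothesis only numerically. They ask whether their conditions can be weakened and when $r$ may grow arbitrarily slowly.

Related work is surveyed in [17]. For linear matrix scrambling, Pan and Owen [20] bound the skewness and note that the kurtosis generally diverges. Du and He [6] obtain $\mathcal L^p$ error rates through the Koksma-Hlawka inequality, with logarithmic or $m^\epsilon$ losses. Other kinds of intervals are developed in [7, 19]. In discrepancy theory, Skriganov [21] combines Littlewood-Paley theory with the structure of dual nets to bound $\mathcal L^p$ discrepancies, and we borrow this approach. Levin [10] proves a CLT, with convergence of moments, for the discrepancy of a shifted digital sequence over a random box. A CLT over randomizations calls for a different kind of estimate, one that compares a higher moment with the actual variance of a fixed integrand.

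We prove such estimates for the three methods tested in [13]: the random shift (RS) of a lattice rule, the digital shift (DS) of a digital net, and linear matrix scrambling (LMS) followed by a digital shift. For RS and DS with any BVHK integrand, and for LMS with a smooth integrand, our main theorem replaces both (1) and (2) by
$$r\rho^2\sigma^2\to\infty.\tag{3}$$
Here $\rho$ is a standard figure of merit, of order $m$ for Sobol' points. We then give explicit classes of integrands for which $r\to\infty$ alone suffices under RS or DS. For LMS of nets with bounded quality parameter and nonconstant smooth integrands, we show that (3) is also necessary for the CLT.

Section 2 sets up the framework and states three lemmas. Section 3 contains the moment inequalities and the CLTs, and Section 4 treats confidence intervals. Section 5 considers polynomial allocations, and Section 6 concludes. All proofs are in Appendix A.

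## 2 NOTATION/FRAMEWORK

Fix $s\ge1$ and a real function $h\in\mathcal L^2[0,1]^s$, and let $\mu=\int h$. The letter $C$ denotes a finite constant that may change between occurrences. Unless stated otherwise, it depends only on $s$ and on the base $b$ defined below. Inequalities between vectors are coordinatewise. The *support* of a vector is the set of positions of its nonzero entries, and $\langle x\rangle$ is the fractional part of $x$.

### 2.1 Lattice Rules and Digital Nets

We treat two settings together; see [5, 14] for background.

- In the *lattice setting*, $b=2$ and points are added modulo 1. The characters are $\chi_k(x)=e^{2\pi\mathrm i k\cdot x}$, $k\in\mathbb Z^s$.
- In the *digital setting*, $b$ is prime and each coordinate of a point is regarded as its sequence of base-$b$ digits. Points, and indices $k\in\mathbb N_0^s$, are added digitwise modulo $b$. The characters are the Walsh functions $\chi_k(x)=\prod_j\chi_{k_j}(x_j)$. In one dimension, $\chi_k(x)=\exp(2\pi\mathrm i\sum_i\kappa_i\xi_i/b)$ for $k=\sum_{i\ge1}\kappa_ib^{i-1}$ and $x=\sum_{i\ge1}\xi_ib^{-i}$.

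A *rule* is a finite group $P$ of $m$ points, that is, a lattice rule or a digital net. Its nonzero dual indices form the set
$$\mathcal D=\{k\ne0:\chi_k(\xi)=1\text{ for all }\xi\in P\}.$$

The *level* of an integer is defined by $\ell(0)=0$ and $b^{\ell(k)-1}\le|k|<b^{\ell(k)}$ for $k\ne0$. Levels of vectors are taken coordinatewise, and $|\ell|=\sum_j\ell_j$. Put
$$N_\ell=\#\{k\in\mathcal D:\ell(k)=\ell\},\qquad \tau=\min_{k\in\mathcal D}|\ell(k)|,\qquad\rho=b^\tau.$$
For a lattice rule, $\rho$ is within a factor $2^s$ of the Zaremba index. For a digital net with $m=b^M$ and exact quality parameter $t$, we have $\tau=M-t+1$ [5, Chapter 7], so $\rho=b^{1-t}m$.

### 2.2 Randomizations

Let $U$ be uniform on the cube. Under RS or DS, the error from one randomization is
$$Y=\frac1m\sum_{\xi\in P}h(\xi+U)-\mu=\sum_{k\in\mathcal D}\hat h(k)\chi_k(U),\tag{4}$$
where $\hat h(k)=\int h\overline{\chi_k}$ and the series converges in $\mathcal L^2$. We also view $Y$ as a function on the cube.

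LMS [12] first replaces a digital net $P$ by $LP$ and then applies an independent digital shift. Here $L=(L_1,\dots,L_s)$, and $L_j$ is an infinite lower triangular matrix acting modulo $b$ on the digits of coordinate $j$. All entries are independent. They are uniform on $\{1,\dots,b-1\}$ on the diagonal and uniform on $\{0,\dots,b-1\}$ below it.

For each method, $\mathbb E[Y]=0$, and we set $\sigma^2=\mathbb E[Y^2]$. For a budget $n$, we use a rule $P_n$ with $m_n$ points and $r_n\ge2$ independent randomizations, where $m_nr_n/n\to1$. We write $Y_n,\sigma_n,\rho_n$ for the corresponding quantities. The sample mean and unbiased sample variance of the $r_n$ estimates are $\widehat\mu_n$ and $\widehat\sigma_n^2$.

### 2.3 Assumptions and Preliminary Results

**Assumption 1.** *$r_n\to\infty$.*

**Assumption 2.** *$m_n\to\infty$ and $\inf_n\rho_n/m_n>0$.*

Only some results need Assumption 2. For nets it requires $t$ to be bounded, as it is for the first $b^M$ Sobol' or Faure points.

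For $u\subseteq\{1,\dots,s\}$, let $\partial^uh$ be the derivative taken once in each $x_j$, $j\in u$.

**Assumption 3.A.** *The Hardy-Krause variation $V_{\rm HK}(h)$ is finite.*

**Assumption 3.B.** *Every $\partial^uh$ exists and is continuous on $[0,1]^s$.*

We call $h$ *smooth* under Assumption 3.B and put $\|h\|_{\rm mix}=\max_{u\ne\emptyset}\|\partial^uh\|_\infty$. Then $V_{\rm HK}(h)\le2^s\|h\|_{\rm mix}$.

Let $\Delta_\ell f=\sum_{k:\ell(k)=\ell}\hat f(k)\chi_k$. The Littlewood-Paley inequality states that, for $1<p<\infty$ and $f\in\mathcal L^p$,
$$C_p^{-1}\|f\|_p\le\Big\|\Big(\sum_\ell|\Delta_\ell f|^2\Big)^{1/2}\Big\|_p\le C_p\|f\|_p,\tag{5}$$
where $C_p$ depends only on $p,s,b$. For the lattice setting, see [15, Section 1.5]. In the digital setting, (5) is the coordinatewise iteration of Burkholder's martingale inequality; see also [21].

The first lemma is a local form of a standard count of dual indices.

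**Lemma 2.1.** *If $N_\ell\ge1$, there is $k\in\mathcal D$ with $\ell(k)\le\ell$ and $N_\ell\le Cb^{|\ell|-|\ell(k)|}$. In particular,*
$$N_\ell\le Cb^{|\ell|-\tau}\ \text{ for all }\ell,\qquad N_\ell=0\ \text{ if }|\ell|<\tau.\tag{6}$$

The second collects familiar facts about coefficients. For an integer index $k\ne0$, let $W_k(x)=\int_0^x\overline{\chi_k}$. The number $\omega=\int_0^1W_1$ is nonzero: it equals $1/(2\pi\mathrm i)$ in the lattice setting and $1/[b(1-e^{-2\pi\mathrm i/b})]$ in the digital setting.

**Lemma 2.2.** *(i) Let $\Lambda f$ be a fixed finite linear combination of coefficients $\hat f(k)$ with $k\ne0$. Under Assumption 3.A,*
$$|\Lambda h|\le V_{\rm HK}(h)\sup_y|\Lambda\mathbf 1_{[0,y]}|.$$
*Moreover, $|\hat h(k)|\le CV_{\rm HK}(h)b^{-|\ell(k)|}$ for $k\ne0$.*

*(ii) Under Assumption 3.B, if $k$ has support $u\ne\emptyset$, then*
$$\hat h(k)=(-1)^{|u|}\int\partial^uh(x)\prod_{j\in u}W_{k_j}(x_j)\,\mathrm dx.\tag{7}$$
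*In the digital setting, if $\ell$ has support $u\ne\emptyset$, then also*
$$\|\Delta_\ell h\|_\infty\le C\|\partial^uh\|_\infty b^{-|\ell|}.\tag{8}$$

The third lemma takes the place of the Koksma-Hlawka inequality. It bounds the error from a whole cube of levels with no logarithmic factor. For $A\in\mathbb N_0^s$ and an integer $q\ge1$, define
$$Q=\{\ell\in\mathbb N_0^s:A_j\le\ell_j\le A_j+q-1\ \forall j\},\qquad Q^+=\{\ell\in\mathbb N_0^s:A_j-1\le\ell_j\le A_j+q\ \forall j\}.$$

**Lemma 2.3.** *Consider RS or DS under Assumption 3.A. If $|A|\ge\tau$, there is a function $Y_Q$ such that $\Delta_\ell Y_Q=\Delta_\ell Y$ for all $\ell\in Q$ and*
$$\|Y_Q\|_2^2\le\sum_{\ell\in Q^+}\|\Delta_\ell Y\|_2^2,\qquad\|Y_Q\|_\infty\le C\,\frac{V_{\rm HK}(h)}{\rho}.$$

## 3 GENERAL CONDITIONS FOR A CENTRAL LIMIT THEOREM

We seek conditions for
$$\frac{\widehat\mu_n-\mu}{\sigma_n/\sqrt{r_n}}\Rightarrow\mathcal N(0,1).\tag{9}$$
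Under Assumption 1, with $\sigma_n>0$ for large $n$, the Lindeberg-Feller theorem [3, Section 27] makes (9) equivalent to
$$\sigma_n^{-2}\,\mathbb E\big[Y_n^2\mathbf 1\{|Y_n|>\epsilon\sigma_n\sqrt{r_n}\}\big]\to0\quad\text{for every }\epsilon>0.\tag{10}$$
We will verify (10) through the following inequalities. The first has the form of Rosenthal's inequality for sums of bounded independent variables, although all $m$ points share one shift.

**Theorem 3.1.** *Let $P$ be any rule.*

*(i) For RS or DS under Assumption 3.A,*
$$\mathbb E[Y^4]\le C\sigma^2\left(\sigma^2+\frac{V_{\rm HK}(h)^2}{\rho^2}\right).\tag{11}$$

*(ii) For LMS under Assumption 3.B,*
$$\mathbb E[Y^4]\le C\sigma^2\,\frac{\|h\|_{\rm mix}^2}{\rho^2}.\tag{12}$$

**Theorem 3.2.** *Consider RS or DS under Assumption 3.A, or LMS under Assumption 3.B. If Assumption 1 holds and $r_n\rho_n^2\sigma_n^2\to\infty$, then the Lindeberg condition (10) and the CLT (9) hold.*

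The root-mean-square error (RMSE) of $\widehat\mu_n$ is $\sigma_n/\sqrt{r_n}$. Under Assumption 2, condition (3) therefore says that $n\cdot\mathrm{RMSE}\to\infty$.

The next theorem also covers integrands of infinite variation. It shows that the usual bound on $\sigma$ obtained from a coefficient envelope bounds higher norms as well.

**Theorem 3.3.** *Consider RS or DS with any rule. Let $2<p<\infty$ and $a>1-1/p$. Suppose that $w:\mathbb N_0^s\to[0,\infty)$ satisfies*
$$w(\ell)\le b^{-a(|\ell|-|\ell'|)}w(\ell')\quad\text{whenever }\ell'\le\ell,\tag{13}$$
*and that $|\hat h(k)|\le w(\ell(k))$ for all $k\ne0$. Then, with $C$ depending only on $s,b,p,a$,*
$$\|Y\|_p^2\le C\sum_{k\in\mathcal D}w(\ell(k))^2.\tag{14}$$

### 3.1 Corollaries of Theorems 3.1 and 3.3

Consider the property that $\sigma_n>0$ for large $n$ and, for some $p>2$,
$$\limsup_{n\to\infty}\ \mathbb E[|Y_n|^p]/\sigma_n^p<\infty.\tag{15}$$
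This is condition (22) of [13]. By Lyapounov's criterion, it gives (10) and (9) under Assumption 1 alone. Thus $r_n$ may grow arbitrarily slowly in each of the following corollaries.

**Corollary 1.** *Consider RS or DS under Assumptions 2 and 3.A. For DS, suppose that the coordinates of the points of $P_n$ have no nonzero digits beyond position $\log_bm_n$. Suppose that for some $j$ the marginal $g(x_j)=\int h(x)\prod_{i\ne j}\mathrm dx_i$ is absolutely continuous on $[0,1]$, with $g(0)\ne g(1)$. Then (15) holds with $p=4$.*

Sobol' and Faure points meet the digit requirement. For them, Corollary 1 covers every smooth $h$ with $\int\nabla h\ne0$.

The next two corollaries need no assumption on the quality of the rule.

**Corollary 2.** *Consider RS with a nonconstant smooth $h$. Suppose that for each $u\ne\emptyset$, either $\partial^uh\equiv0$ or $\int\partial^uh\ne0$. Then $\sigma>0$ for every lattice rule, and for each $p\in(2,\infty)$ the ratio $\|Y\|_p/\sigma$ is bounded over all lattice rules. In particular, (15) holds.*

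The hypothesis holds outside a union of $2^s-1$ closed hyperplanes. It therefore holds on an open dense set of smooth integrands, in the norm $\max_u\|\partial^uh\|_\infty$.

**Corollary 3.** *Consider RS with $h(x)=\prod_jg_j(x_j)$, where $g_j\in\mathcal L^2$, $\int g_j\ne0$, and $|\hat g_j(k)|=\Theta(|k|^{-a_j})$ as $|k|\to\infty$. Suppose that $a=\min_ja_j>1/2$. Then the conclusions of Corollary 2 hold for each $p\in(2,\infty)$ with $1-1/p<a$. Admissible factors include $(x-1/2)^2$, $\sin(1/x)$, and $x^{-\theta}$ with $0<\theta<1/2$, whose exponents are $2$, $3/4$, and $1-\theta$.*

For RS, Corollaries 2 and 3 cover all four test integrands of [13, Appendix D].

### 3.2 Comparison of Conditions for CLT

Conditions (1) and (2) were derived for randomized points whose star discrepancy satisfies $D_m^*\le w_0(\ln m)^s/m$ for a constant $w_0$.

**Proposition 3.4.** *For RS, DS and LMS, $1/\rho\le CD_m^*$ almost surely. Hence, under Assumption 1 and the preceding discrepancy bound, each of (1) and (2) implies (3).*

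The converse fails. For $h(x)=x_1$ and digitally shifted Sobol' points, $\sigma^2=1/(12m^2)$. Condition (1) then requires $r^{1-\lambda}/(\ln m)^{2s}\to\infty$, and (2) requires $r/(\ln m)^{4s}\to\infty$, whereas (3) requires only $r\to\infty$. Since $mY$ is uniform on $[-1/2,1/2]$ in this example, $r$ cannot be held fixed.

The next two results show that (3) can be necessary.

**Proposition 3.5.** *Consider RS or DS under Assumptions 1 and 2. Suppose that the first coordinates of $P_n$ are $0,1/m_n,\dots,(m_n-1)/m_n$. Let $h(x)=\mathbf 1\{x_1<y\}$ with $y\in(0,1)$ irrational. Then (9) holds if and only if (3) holds.*

**Theorem 3.6.** *Consider LMS under Assumptions 1, 2 and 3.B, with $h$ nonconstant. Let $d=\max\{|u|:\partial^uh\not\equiv0\}$. Then*
$$\sigma_n^2=\Theta\left(\frac{(\ln m_n)^{d-1}}{m_n^3}\right),\qquad\frac{\mathbb E[Y_n^4]}{\sigma_n^4}=\Theta\left(\frac{m_n}{(\ln m_n)^{d-1}}\right).\tag{16}$$
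*The CLT (9) holds if and only if (3) holds, that is, if and only if*
$$r_n(\ln m_n)^{d-1}/m_n\to\infty.\tag{17}$$

Variance rates of this form go back to Owen [16], and a nearly linear lower bound on the kurtosis is noted in [20, Section 3]. Theorem 3.6 adds the exact order of the kurtosis and the exact growth of $r_n$ that the CLT requires.

## 4 ASYMPTOTICALLY VALID CONFIDENCE INTERVAL

For $\gamma\in(0,1)$, let $z_\gamma$ be the $(1+\gamma)/2$ quantile of $\mathcal N(0,1)$ and put $I_n=[\widehat\mu_n\pm z_\gamma\widehat\sigma_n/\sqrt{r_n}]$. We say that AVCI holds if $\mathbb P(\mu\in I_n)\to\gamma$.

Several AVCI conditions in [13] are stronger than the corresponding CLT conditions. The following classical fact, which goes back to Raikov (see also [1]), removes that gap.

**Lemma 4.1.** *For any unbiased RQMC method with $0<\sigma_n<\infty$ for large $n$, Assumption 1 and (10) imply AVCI.*

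Theorem 3.1 also gives a bound for finite samples.

**Theorem 4.2.** *Consider RS or DS under Assumption 3.A, with $B_h=V_{\rm HK}(h)$, or LMS under Assumption 3.B, with $B_h=\|h\|_{\rm mix}$. Whenever $\sigma_n>0$,*
$$|\mathbb P(\mu\in I_n)-\gamma|\le\frac{C}{\sqrt{r_n}}\left(1+\frac{B_h}{\rho_n\sigma_n}\right).\tag{18}$$
*In particular, Assumption 1 and (3) imply AVCI.*

**Corollary 4.** *In the settings of Corollaries 1–3, Assumption 1 implies AVCI. The coverage error is $O(r_n^{-1/2})$ in Corollaries 1 and 2, and in Corollary 3 when $a>2/3$.*

## 5 ANALYSIS FOR POLYNOMIAL ALLOCATIONS

Let $m_n=\Theta(n^c)$ and $r_n=\Theta(n^{1-c})$ with $0<c<1$. Suppose that $\alpha_*=-\lim\ln\sigma_n/\ln m_n$ exists and exceeds $1/2$. For the general RQMC methods considered there, [13, Section 5] establishes (10) when $c<1/(1+\beta)$, where
$$\beta=\begin{cases}2\alpha_*-2,&h\in\mathrm{BVHK},\\2\alpha_*,&h\in\mathcal L^\infty,\\2\alpha_*p/(p-2),&h\in\mathcal L^p,\ 2<p<\infty.\end{cases}\tag{19}$$
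By Lemma 4.1, AVCI holds on these same ranges. The AVCI ranges given in [13] are $c<1/(4\alpha_*-3)$ for BVHK and $c<1/(4\alpha_*+1)$ for $\mathcal L^4$.

The thresholds $1/(1+\beta)$ cannot be raised using only $\alpha_*$ and the function class.

**Proposition 5.1.** *Fix a class in (19) and a number $\alpha_*>1/2$, with $\alpha_*>1$ for BVHK. Consider DS of the first $m_n$ Sobol' points, with $m_n$ a power of 2. There is an integrand in the class, with exponent $\alpha_*$, for which both (9) and AVCI fail for every $c>1/(1+\beta)$.*

The additional structure in Corollaries 1–3 allows every $c<1$. For example, take RS and $h(x)=\prod_jx_j^{-0.35}$. Using an estimate of $\alpha_*$ for $s=3$, [13, Appendix D.2] obtains a CLT for $c$ below about $0.211$, and no AVCI. Corollaries 3 and 4 give both for all $c<1$.

In the setting of Theorem 3.6, the CLT holds exactly when $c<1/2$, or when $c=1/2$ and $d\ge2$. AVCI holds in all these cases, while (2) requires $c<1/3$.

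| Setting | CLT condition in [13] | AVCI condition in [13] | Condition here, for both |
|---|---|---|---|
| RS or DS, $h\in$ BVHK | (1) | (2) | $r\rho^2\sigma^2\to\infty$ |
| Corollaries 1 and 2 | (1) | (2) | none |
| RS, $h=\prod_jx_j^{-\theta}$, $0<\theta<1/2$ | $r^{1-2/p}\sigma^2\to\infty$ for some $p\in(2,1/\theta)$ | $r\sigma^4\to\infty$ and $\theta<1/4$ | none |
| LMS, as in Theorem 3.6 | (1) | (2) | (17), also necessary for the CLT |

Table 1. Growth conditions required in addition to $r\to\infty$.

## 6 CONCLUSIONS

The group structure of lattice rules and digital nets allows higher moments of the RQMC error to be compared with its variance. In the settings of Theorem 3.2, this gives one condition for both a CLT and AVCI. In those of Corollaries 1–3, it removes every growth requirement on $r$ other than $r\to\infty$.

Our constants depend on the dimension and have not been optimized. The moment inequalities do not cover shifts of arbitrary point sets, and the LMS results require smoothness. We also do not determine the coverage under LMS when (17) fails. The experiments in [9] suggest that intervals can cover well there even without a CLT.

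## A PROOFS

**Proof of Lemma 2.1.** Among the $k\in\mathcal D$ with $\ell(k)\le\ell$, choose one that minimizes $|\ell(k)|$. Obtain $\lambda$ by lowering one positive coordinate of $\ell(k)$ by 1. Then no element of $\mathcal D$ has level at most $\lambda$.

Partition the indices into boxes $\prod_j[i_jb^{\lambda_j},(i_j+1)b^{\lambda_j})$ with integers $i_j$. In both settings, two indices in one box have a group difference of level at most $\lambda$. As $\mathcal D\cup\{0\}$ is a group, each box contains at most one element of $\mathcal D$. The indices of level $\ell$ are covered by $2^sb^{|\ell|-|\lambda|}$ boxes, and $|\lambda|=|\ell(k)|-1$. ∎

**Proof of Lemma 2.2.** (i) Let $\Gamma=\{1/N,\dots,1\}^s$. For a function $f$ on $\Gamma$, let $\delta_jf(y)=f(y)-f(y+e_j/N)$ if $y_j<1$, and $\delta_jf(y)=f(y)$ if $y_j=1$. Here $e_j$ is the $j$th unit vector and addition is the ordinary one. Put $c_y=\delta_1\cdots\delta_sh(y)$. Telescoping gives
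$$h_N(x):=h(\lceil Nx\rceil/N)=\sum_{y\in\Gamma}c_y\mathbf 1_{[0,y]}(x),\qquad x\in(0,1]^s.$$
The term with $y=(1,\dots,1)$ is constant, so $\Lambda$ annihilates it. The remaining $|c_y|$ sum to at most $V_{\rm HK}(h)$, by the definition of the variation. BVHK functions are Riemann integrable [18], so $h_N\to h$ in $\mathcal L^1$. The first claim follows.

For the second claim, it now suffices to consider $f=\mathbf 1_{[0,y]}$ in one dimension. We have $|\hat f(0)|\le1$. For $k\ne0$, the lattice setting gives $|\hat f(k)|\le1/(\pi|k|)$. In the digital setting, $\chi_k$ integrates to zero on each $b$-adic interval of length $b^{1-\ell(k)}$. Thus $|\hat f(k)|\le b^{1-\ell(k)}$ in all cases.

(ii) Since $W_{k_j}(0)=W_{k_j}(1)=0$ for $j\in u$, integration by parts gives (7).

In the digital setting, the one-dimensional operator $\Delta_l$, $l\ge1$, is the difference of the averages over $b$-adic intervals of lengths $b^{-l}$ and $b^{1-l}$. The operator $\Delta_0$ is the integral. Hence $\Delta_\ell h(x)$ is an average of mixed differences of $h$ in the coordinates $j\in u$, with steps at most $b^{1-\ell_j}$. Each such difference is at most $\|\partial^uh\|_\infty\prod_{j\in u}b^{1-\ell_j}$ in absolute value, which gives (8). ∎

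**Proof of Lemma 2.3.** *Step 1: definition of $Y_Q$.* Define one-dimensional operators $S_l$, with $S_l=0$ for $l<0$. For $l\ge0$ in the digital setting, $S_l$ averages over $b$-adic intervals of length $b^{-l}$. For $l\ge0$ in the lattice setting, $S_l$ multiplies the $k$th coefficient by $\phi(k/2^l)$. Here $\phi$ is a fixed even $C^\infty$ function with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$.

In both settings, the multiplier of $S_l$ lies in $[0,1]$. It equals 1 if $\ell(k)\le l$ and 0 if $\ell(k)\ge l+2$. Put
$$T=\bigotimes_{j=1}^s(S_{A_j+q-1}-S_{A_j-2}),\qquad Y_Q=TY.$$
The multiplier of $T$ has modulus at most 1, equals 1 on levels in $Q$, and vanishes on levels outside $Q^+$. This proves all the claims except the uniform bound.

For fixed $x$, $Y_Q(x)$ is a finite linear combination of the $\hat h(k)$, $k\ne0$. By Lemma 2.2(i), it remains to prove that $\|Y_Q\|_\infty\le C/\rho$ when $h=\mathbf 1_{[0,y]}$.

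*Step 2: points in a box.* Since $|A|\ge\tau\ge1$, we can choose $\lambda\in\mathbb N_0^s$ with
$$\lambda_j\le\max(A_j-2,0),\qquad\tau-2s\le|\lambda|<\tau.$$
Let $B$ be a product of $b$-adic intervals of lengths $b^{-\lambda_j}$. There is a combination $F$ of characters of level at most $\lambda$ such that $F\ge\mathbf 1_B$ and $\int F\le Cb^{-|\lambda|}$. In the digital setting, take $F=\mathbf 1_B$. In the lattice setting, let $z$ be the center of $B$ and take
$$F(x)=\prod_j\frac{\pi^2}{4}\Big|2^{-\lambda_j}\sum_{0\le k<2^{\lambda_j}}e^{2\pi\mathrm ik(x_j-z_j)}\Big|^2.$$
Every shift of $P$ integrates $F$ exactly, because $|\lambda|<\tau$. So $B$ contains at most a fraction $C/\rho$ of the points of any shift of $P$.

*Step 3: localization.* We have $Th(x)=\prod_jg_j(x_j)$, where $g_j=(S_{A_j+q-1}-S_{A_j-2})f_j$ and $f_j=\mathbf 1_{[0,y_j]}$. We claim that
$$\sum_I\sup_I|g_j|\le C,\tag{20}$$
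where $I$ runs over the $b$-adic intervals of length $b^{-\lambda_j}$.

If $A_j\le1$, there is only one interval, and (20) holds because the $S_l$ are uniformly bounded on $\mathcal L^\infty$. If $A_j\ge2$, both operators defining $g_j$ have index at least $\lambda_j$. In the digital setting, $|g_j|\le1$ and $g_j$ vanishes on all but at most one interval $I$.

In the lattice setting, extend $f_j$ periodically. Then $S_l$ is convolution on $\mathbb R$ with $2^l\check\phi(2^l\cdot)$, where $\check\phi$ is a Schwartz function of integral 1. If $\delta(x)$ is the distance from $x$ to $\{0,y_j\}+\mathbb Z$, then
$$|S_lf_j(x)-f_j(x)|\le\int_{|z|\ge2^l\delta(x)}|\check\phi(z)|\,\mathrm dz\le C(1+2^l\delta(x))^{-2}.$$
Thus $|g_j(x)|\le C(1+2^{\lambda_j}\delta(x))^{-2}$, which gives (20).

By Step 2 and (20), for every $x$,
$$\Big|\frac1m\sum_{\xi\in P}Th(\xi+x)\Big|\le\frac C\rho\sum_B\sup_B|Th|\le\frac C\rho.$$
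Since $T$ commutes with shifts, $Y_Q$ is this average minus its integral over $x$. Hence $\|Y_Q\|_\infty\le C/\rho$. ∎

**Proof of Theorem 3.1(i).** Write $\eta=V_{\rm HK}(h)/\rho$ and $v_\ell=\|\Delta_\ell Y\|_2^2$. Then $\sum_\ell v_\ell=\sigma^2$, and $v_\ell=0$ for $|\ell|<\tau$. We use a Whitney-type decomposition of the remaining levels, with cubes whose size is comparable to their distance from the hyperplane $|\ell|=\tau$.

*Step 1: cells.* Put $H(\ell)=|\ell|-\tau+2s$. For $q\in\{1,2,4,\dots\}$, a *cell of size $q$* is a nonempty set
$$R=Q\cap\{\ell:2sq\le H(\ell)<4sq\},$$
where $Q$ is a cube of side $q$ with corner $A\in q\mathbb N_0^s$. The cells partition $\{\ell:|\ell|\ge\tau\}$. Taking any $\ell\in R$ shows that
$$|A|\ge|\ell|-s(q-1)\ge\tau+s(q-1)\ge\tau,$$
so Lemma 2.3 applies to $Q$.

A point of $Q^+$ differs from a point of $R$ by at most $q$ in each coordinate. Hence $sq\le H<5sq$ on $Q^+$. A given level therefore belongs to $Q^+$ for at most three sizes, and for at most $3^s$ cells of each size.

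*Step 2: bounds for one cell.* Let $Z_R=\sum_{\ell\in R}|\Delta_\ell Y|^2$ and $v_R=\mathbb E[Z_R]$. By (5) and Lemma 2.3,
$$\mathbb E[Z_R^2]\le C\|Y_Q\|_4^4\le C\|Y_Q\|_\infty^2\|Y_Q\|_2^2\le C\eta^2\sum_{\ell\in Q^+}v_\ell.$$
The bounded overlap in Step 1 gives
$$\sum_R\mathbb E[Z_R^2]\le C\eta^2\sigma^2.\tag{21}$$

By (6), $N_\ell\le Cb^{H(\ell)}$. The Cauchy-Schwarz inequality gives $\|\Delta_\ell Y\|_\infty^2\le N_\ell v_\ell$. Lemma 2.2(i) gives
$$v_\ell\le CN_\ell V_{\rm HK}(h)^2b^{-2|\ell|}\le C\eta^2b^{-H(\ell)}.$$
For a cell of size $q$, it follows that
$$\|Z_R\|_\infty\le Cb^{4sq}v_R,\qquad v_R\le C\eta^2q^sb^{-2sq}\le C\eta^2b^{-sq}.\tag{22}$$

*Step 3: distant cells are uncorrelated.* The function $|\Delta_\ell Y|^2$ is a combination of characters whose indices are differences of dual indices of level $\ell$. These lie in $\mathcal D\cup\{0\}$ and have level at most $\ell+(1,\dots,1)$.

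Suppose that $|\Delta_\ell Y|^2$ and $|\Delta_{\ell'}Y|^2$ have nonzero covariance. By Parseval's identity they share a nonzero index, so $\tau\le s+\sum_j\min(\ell_j,\ell'_j)$. Consequently,
$$\sum_j|\ell_j-\ell_j'|=|\ell|+|\ell'|-2\sum_j\min(\ell_j,\ell'_j)\le H(\ell)+H(\ell').$$

Call $R$ and $R'$ *linked* if $\operatorname{Cov}(Z_R,Z_{R'})\ne0$. Linked cells of sizes $q$ and $q'$ contain points within distance $4s(q+q')$ of each other. Thus, for each $q'\ge q/4$, a cell of size $q$ is linked to at most $C$ cells of size $q'$.

*Step 4: summation.* Unlinked pairs satisfy $\mathbb E[Z_RZ_{R'}]=v_Rv_{R'}$. Since $Y$ is bounded, (5) applies and gives
$$\mathbb E[Y^4]\le C\,\mathbb E\Big[\Big(\sum_RZ_R\Big)^2\Big]\le C\sigma^4+C\sum_{R,R'\text{ linked}}\mathbb E[Z_RZ_{R'}].$$

For linked pairs with $1/4\le q'/q\le4$, use $2Z_RZ_{R'}\le Z_R^2+Z_{R'}^2$. By Step 3 and (21), these pairs contribute at most $C\eta^2\sigma^2$.

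For the other pairs, we may assume by symmetry that $q'\ge8q$. Then (22) gives
$$\mathbb E[Z_RZ_{R'}]\le\|Z_R\|_\infty v_{R'}\le C\eta^2v_Rb^{4sq-sq'}\le C\eta^2v_Rb^{-sq'/2}.$$
Sum over the at most $C$ linked cells of size $q'$, then over $q'$, and then over $R$. The result is again at most $C\eta^2\sigma^2$, which proves (11). ∎

**Proof of Theorem 3.1(ii).** The nonzero dual indices of $LP$ are $\mathcal D_L=\{k:L^{\mathsf T}k\in\mathcal D\}$. As $L^{\mathsf T}$ permutes the indices of each level, $LP$ has the same $\rho$ as $P$. Put
$$\sigma_L^2=\mathbb E[Y^2\mid L]=\sum_{k\in\mathcal D_L}|\hat h(k)|^2.$$
By part (i), applied conditionally on $L$, it suffices to show that $\mathbb E[\sigma_L^4]\le C\|h\|_{\rm mix}^2\sigma^2/\rho^2$.

We use an independence argument from [20, Lemma 2]. If $k_j$ has level $l\ge1$, then $L_j^{\mathsf T}k_j$ is a nonzero multiple of row $l$ of $L_j$ plus a combination of earlier rows. Given the earlier rows, it is uniform on the $(b-1)b^{l-1}\ge b^l/2$ indices of level $l$. So $L_j^{\mathsf T}k_j$ and $L_j^{\mathsf T}k'_j$ are independent when their levels differ.

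Let $k,k'$ have levels $\ell,\ell'$, and put $u=\{j:\ell_j\ne\ell'_j\}$. Condition on $L^{\mathsf T}k$ and on $(L_j)_{j\notin u}$. Then $(L_j^{\mathsf T}k'_j)_{j\in u}$ is uniform on at least $2^{-s}\prod_{j\in u}b^{\ell'_j}$ values. At most $N_{\ell'}$ of these put $L^{\mathsf T}k'$ in $\mathcal D$. Therefore
$$\mathbb P(k,k'\in\mathcal D_L)\le\mathbb P(k\in\mathcal D_L)\,2^sN_{\ell'}\prod_{j:\ell'_j\ne\ell_j}b^{-\ell'_j}.\tag{23}$$

By (6) and (8), $N_{\ell'}\|\Delta_{\ell'}h\|_2^2\le C\|h\|_{\rm mix}^2/\rho^2$ for every $\ell'$. Also,
$$\sum_{\ell'}\ \prod_{j:\ell'_j\ne\ell_j}b^{-\ell'_j}\le\Big(1+\sum_{l\ge0}b^{-l}\Big)^s\le3^s.$$
Multiplying (23) by $|\hat h(k)|^2|\hat h(k')|^2$ and summing over $k'$ and $k$ gives
$$\mathbb E[\sigma_L^4]\le C\frac{\|h\|_{\rm mix}^2}{\rho^2}\sum_k|\hat h(k)|^2\,\mathbb P(k\in\mathcal D_L)=C\frac{\|h\|_{\rm mix}^2}{\rho^2}\sigma^2.\qquad∎$$

**Proof of Theorem 3.2.** Theorem 3.1 gives $\mathbb E[Y_n^4]/(r_n\sigma_n^4)\to0$. The left side of (10) is at most $\epsilon^{-2}$ times this ratio. ∎

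**Proof of Theorem 3.3.** Apply (5) and the triangle inequality in $\mathcal L^{p/2}$ to finite sums of the $\Delta_\ell Y$. Fatou's lemma, along an almost surely convergent subsequence of these sums, gives $\|Y\|_p^2\le C\sum_\ell\|\Delta_\ell Y\|_p^2$. Moreover,
$$\|\Delta_\ell Y\|_p\le\|\Delta_\ell Y\|_\infty^{1-2/p}\|\Delta_\ell Y\|_2^{2/p}\le w(\ell)N_\ell^{1-1/p}.$$
Put $\delta=a-1+1/p>0$. When $N_\ell\ge1$, let $k$ be the index supplied by Lemma 2.1. Then (13) yields
$$\|\Delta_\ell Y\|_p\le Cw(\ell(k))\,b^{-\delta(|\ell|-|\ell(k)|)}.$$
Hence
$$\|Y\|_p^2\le C\sum_{k\in\mathcal D}w(\ell(k))^2\sum_{\ell\ge\ell(k)}b^{-2\delta(|\ell|-|\ell(k)|)}.$$
The inner sum equals $(1-b^{-2\delta})^{-s}$. ∎

**Proof of Corollary 1.** We have $me_j\in\mathcal D$, by Lagrange's theorem for RS and by the digit requirement for DS. So $\sigma\ge|\hat g(m)|$. In both settings $\chi_m(x)=\chi_1(\langle mx\rangle)$, and integration by parts gives
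$$m\hat g(m)=-\int_0^1g'(x)W_1(\langle mx\rangle)\,\mathrm dx\longrightarrow-(g(1)-g(0))\,\omega\ne0.$$
The limit follows from uniform continuity when $g'$ is continuous, and by $\mathcal L^1$ approximation in general. Assumption 2 now gives $\liminf\rho_n\sigma_n>0$, and (11) applies. ∎

**Proof of Corollaries 2 and 3.** It suffices to find an envelope $w$ as in Theorem 3.3, an integer $J\ge1$, and $\delta>0$ such that
$$|\hat h(Jk)|\ge\delta\,w(\ell(k))\quad\text{for all }k\ne0.\tag{24}$$
Indeed, $k\mapsto Jk$ maps $\mathcal D$ injectively into itself. So (24) gives $\sigma^2\ge\delta^2\sum_{k\in\mathcal D}w(\ell(k))^2$, and (14) bounds $\|Y\|_p/\sigma$ independently of the rule. In both cases below, $w(\ell(me_j))>0$ for some $j$, so $\sigma>0$.

For Corollary 2, let $w(\ell)=0$ if $\ell$ has a nonempty support $u$ with $\partial^uh\equiv0$. Otherwise let $w(\ell)=CV_{\rm HK}(h)2^{-|\ell|}$. This is an envelope by Lemma 2.2. It satisfies (13) with $a=1$, because $\partial^uh\equiv0$ implies the same for every superset of $u$. For $k$ with support $u$, (7) reads
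$$\hat h(k)\prod_{j\in u}(-2\pi\mathrm ik_j)=\int\partial^uh(x)\prod_{j\in u}(1-e^{-2\pi\mathrm ik_jx_j})\,\mathrm dx.$$
By the Riemann-Lebesgue lemma, the right side tends to $\int\partial^uh$ as $\min_{j\in u}|k_j|\to\infty$. Every nonzero entry of $Jk$ has modulus at least $J$, so (24) holds for a sufficiently large $J$.

For Corollary 3, take $w(\ell)=K\prod_j2^{-a_j\ell_j}$ with $K$ large enough. Each entry of $Jk$ is zero or has modulus at least $J$. The hypotheses on the $\hat g_j$ therefore give (24) for large $J$.

It remains to check the three listed factors, each of which has a positive integral. As they are real, we may take $k>0$. Put $\nu=2\pi k$.

- For $(x-1/2)^2$, we have $\hat g(k)=2/\nu^2$.
- For $x^{-\theta}$, we have $\hat g(k)=\nu^{\theta-1}\int_0^\nu y^{-\theta}e^{-\mathrm iy}\,\mathrm dy$. The modulus of the integral tends to $\Gamma(1-\theta)$.
- For $\sin(1/x)$, use the Bessel identity $\int_0^\infty e^{-zx-\zeta/x}\,\mathrm dx=2\sqrt{\zeta/z}\,K_1(2\sqrt{z\zeta})$ with $\operatorname{Re}z>0$ and $\zeta=\pm\mathrm i$. Integration by parts gives $|\int_1^\infty e^{-zx}\sin(1/x)\,\mathrm dx|\le2/|z|$. Let $z\to\mathrm i\nu$ and use $K_1(y)\sim\sqrt{\pi/(2y)}\,e^{-y}$. The term with $\zeta=-\mathrm i$ is exponentially small in $\sqrt\nu$, and the other gives $|\hat g(k)|\sim(\sqrt\pi/2)\nu^{-3/4}$. ∎

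**Proof of Proposition 3.4.** Choose a dual index $k$ with $|\ell(k)|=\tau$, using the dual of $LP$ for LMS. The average of $\chi_k$ over the randomized points has modulus 1, while $\int\chi_k=0$. The real and imaginary parts of $\chi_k$ have Hardy-Krause variation at most $\prod_j(1+2\pi b^{\ell(k_j)})\le C\rho$. The Koksma-Hlawka inequality [14, Theorem 2.11] gives $1\le C\rho D_m^*$.

The discrepancy bound now gives $m/(\ln m)^s\le Cw_0\rho$, so (1) implies (3). Condition (2) is equivalent to (1) with $\lambda=1/2$. ∎

**Proof of Proposition 3.5.** Sufficiency follows from Theorem 3.2. For necessity, suppose first that for some $\delta>0$ and all large $n$,
$$\mathbb E\big[Y_n^2\mathbf 1\{|Y_n|\ge\delta/m_n\}\big]\ge\delta\sigma_n^2>0.\tag{25}$$
If $r_nm_n^2\sigma_n^2$ is bounded along a subsequence, then (10) fails along it for small $\epsilon$. So (25) and (9) imply $r_nm_n^2\sigma_n^2\to\infty$, which gives (3) by Assumption 2.

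In the present case, the shifted first coordinates are $(i+U')/m$, $0\le i<m$, where $U'=\langle mU_1\rangle$ is uniform. Put $\vartheta=\langle my\rangle\in(0,1)$. Then $mY=\mathbf 1\{U'<\vartheta\}-\vartheta$ and $m^2\sigma^2=\vartheta(1-\vartheta)$. The value of $mY$ with the larger modulus has modulus at least $1/2$ and carries at least half of the variance. So (25) holds with $\delta=1/2$. ∎

**Proof of Theorem 3.6.** Write $m=b^M$, and let $t_0$ be an integer upper bound for the quality parameters. Thus $M+1-t_0\le\tau\le M+1$. Constants in this proof may also depend on $h$ and $t_0$. The uniformity established in the proof of Theorem 3.1(ii) gives, for $k$ of level $\ell$,
$$N_\ell b^{-|\ell|}\le\mathbb P(k\in\mathcal D_L)\le2^sN_\ell b^{-|\ell|}.\tag{26}$$

*Step 1: upper bound on the variance.* By (8), $\Delta_\ell h=0$ when $\ell$ has more than $d$ nonzero entries. Among the other levels, $O(i^{d-1})$ have $|\ell|=i$. Hence (6), (8) and (26) give
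$$\sigma^2\le C\rho^{-1}\sum_{i\ge\tau}i^{d-1}b^{-2i}\le CM^{d-1}m^{-3}.\tag{27}$$

*Step 2: large coefficients.* Choose $u$ with $|u|=d$ and $f=\partial^uh\not\equiv0$. By the maximality of $d$, $f$ depends only on the coordinates in $u$. So $\hat f(k^0)\ne0$ for some $k^0$ with support contained in $u$.

Consider levels $\ell$ with support $u$ and $\ell_j>\ell(k_j^0)$ for $j\in u$. Define $k^\ell_j=k^0_j+b^{\ell_j-1}$ for $j\in u$, and $k^\ell_j=0$ otherwise. Then $k^\ell$ has level $\ell$, and for $j\in u$,
$$W_{k^\ell_j}(x)=b^{1-\ell_j}\,\overline{\chi_{k^0_j}(x)}\,W_1(\langle b^{\ell_j-1}x\rangle).$$
By (7) and the uniform continuity of $f$,
$$(-1)^db^{|\ell|-d}\,\hat h(k^\ell)\to\hat f(k^0)\,\omega^d\ne0\quad\text{as }\min_{j\in u}\ell_j\to\infty.$$
So there are an integer $l_0\ge1$ and $\delta_0>0$ such that $|\hat h(k^\ell)|\ge\delta_0/m$ whenever $\min_{j\in u}\ell_j\ge l_0$ and $|\ell|\le M+1$.

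*Step 3: many such levels meet the dual.* Let $\mathcal A$ be the set of levels $\ell$ with support $u$ such that $\min_{j\in u}\ell_j\ge l_0$, $|\ell|\le M+1$ and $N_\ell\ge1$.

Take any $\lambda$ with support $u$, $|\lambda|=M+1$ and $\min_{j\in u}\lambda_j\ge l_0+t_0$. There are $\Theta(M^{d-1})$ choices. The indices of level at most $\lambda$ form a group of order $b^{M+1}$, whereas $P$ has only $b^M$ characters. So this group contains an element of $\mathcal D$. Its level $\ell\le\lambda$ has $|\ell|\ge M+1-t_0$. Therefore $\lambda_j-\ell_j\le t_0$ for every $j$, and $\ell\in\mathcal A$.

Each $\ell$ arises from at most $(t_0+1)^d$ choices of $\lambda$. Hence $|\mathcal A|\ge M^{d-1}/C$ for large $M$.

*Step 4: conclusion.* If $k^\ell\in\mathcal D_L$ for some $\ell\in\mathcal A$, then $\sigma_L\ge\delta_0/m$. Also, $\mathbb E[Y^2\mathbf 1\{|Y|\ge\sigma_L/2\}\mid L]\ge\frac34\sigma_L^2$. Using (26), we obtain
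$$\begin{aligned}\mathbb E\big[Y^2\mathbf 1\{|Y|\ge\delta_0/(2m)\}\big]&\ge\tfrac34\,\mathbb E\big[\sigma_L^2\mathbf 1\{\sigma_L\ge\delta_0/m\}\big]\\&\ge\tfrac34\sum_{\ell\in\mathcal A}|\hat h(k^\ell)|^2\,\mathbb P(k^\ell\in\mathcal D_L)\ \ge\ \frac{M^{d-1}}{Cm^3}.\end{aligned}$$
Together with (27), this proves the variance order in (16) and also (25).

By (25), $\mathbb E[Y^4]\ge\delta^3\sigma^2/m^2$, and (12) gives a matching upper bound. This proves the kurtosis order. Finally, (3) and (17) are equivalent by (16) and Assumption 2. They are sufficient for (9) by Theorem 3.2, and necessary by the argument following (25). ∎

**Proof of Lemma 4.1.** Let $Z_1,\dots,Z_{r_n}$ be the errors of the individual estimates divided by $\sigma_n$. By (10), there is a sequence $\epsilon_n\to0$ with $\mathbb E[Z_1^2\mathbf 1\{|Z_1|>\epsilon_n\sqrt{r_n}\}]\to0$. The average of the $Z_i^2\mathbf 1\{|Z_i|>\epsilon_n\sqrt{r_n}\}$ thus tends to 0 in $\mathcal L^1$. The average of the $Z_i^2\mathbf 1\{|Z_i|\le\epsilon_n\sqrt{r_n}\}$ has mean tending to 1 and variance at most $\epsilon_n^2$. The average of the $Z_i$ tends to 0 in $\mathcal L^2$. Hence $\widehat\sigma_n^2/\sigma_n^2\to1$ in probability, and Slutsky's theorem with (9) gives AVCI. ∎

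**Proof of Theorem 4.2 and Corollary 4.** Put $\epsilon_n=\mathbb E[|Y_n|^3]/(\sigma_n^3\sqrt{r_n})$, so that $\epsilon_n\ge r_n^{-1/2}$. Let $T_n$ be Student's statistic formed with variance divisor $r_n$, set to 0 when the sample variance vanishes. Bentkus and Götze [2] prove that its Kolmogorov distance from $\mathcal N(0,1)$ is at most $C_0\epsilon_n$, with $C_0$ an absolute constant.

On $\{\widehat\sigma_n>0\}$, we have $\mu\in I_n$ exactly when $|T_n|\le z_\gamma\sqrt{r_n/(r_n-1)}$. Also, $\mathbb P(\widehat\sigma_n=0)\le\mathbb P(T_n=0)\le2C_0\epsilon_n$. The factor $\sqrt{r_n/(r_n-1)}$ changes the normal probability by $O(1/r_n)$, uniformly in $\gamma$. Therefore
$$|\mathbb P(\mu\in I_n)-\gamma|\le C\epsilon_n.\tag{28}$$
Since $\mathbb E[|Y_n|^3]\le\sigma_n(\mathbb E[Y_n^4])^{1/2}$, Theorem 3.1 gives (18).

In Corollary 4, AVCI follows from (15) and Lemma 4.1. In the cases where a rate is stated, (15) holds with $p=3$, so (28) gives that rate. ∎

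**Proof of Proposition 5.1.** For $i\ge1$, put $\vartheta_i=2^{-1-\beta i}$. Let $\varphi_i$ be the 1-periodic function equal to $1$ on $[0,\vartheta_i)$, to $-1$ on $[1/2,1/2+\vartheta_i)$, and to 0 elsewhere in $[0,1)$. Define
$$h(x)=\sum_{i\ge1}i^{-2}\,2^{(\beta/2-\alpha_*)i}\,\varphi_i(2^ix_1).$$
In the three cases of (19), the $i$th term has, respectively, variation at most $4i^{-2}$, supremum norm $i^{-2}$, and $\mathcal L^p$ norm $i^{-2}$. So $h$ belongs to the required class.

The $i$th term has period $2^{-i}$ and changes sign under translation by $2^{-i-1}$. The terms are therefore orthogonal. For $m=2^M$, the shifted first coordinates are $\langle U_1+j/m\rangle$, $0\le j<m$. Averaging over them removes the terms with $i<M$ and leaves the others unchanged. Hence
$$\sigma^2=\sum_{i\ge M}i^{-4}2^{-2\alpha_*i}=\Theta(M^{-4}m^{-2\alpha_*}),\qquad\mathbb P(Y\ne0)\le\sum_{i\ge M}2^{-\beta i}=O(m^{-\beta}).$$
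If $c>1/(1+\beta)$, then $r_nm_n^{-\beta}\to0$. With probability tending to 1, all $r_n$ estimates then equal $\mu$. The left side of (9) converges to 0 in probability, and the coverage converges to $1\ne\gamma$. ∎
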